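\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\DeclareMathOperator{\arctanh}{arctanh}

\begin{document}

\begin{center}
\textbf{A Short Proof of the Barabanov--Singh Theorem on Local Maxima over a Hyperplane}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract} Barabanov and Singh gave five conditions on an odd sigmoid $\phi$ under which $\sum_i c_i\phi(x_i)$, with all $c_i\neq0$, has at most one local maximum on a hyperplane. We give a short, elementary proof that uses four of these conditions. Two supposed maxima are compared coordinate by coordinate, and one inequality replaces the analysis of pairs of orthants and of their boundaries. For strict local maxima the theorem holds on every hyperplane. If nonstrict maxima are counted, it fails for one explicit family of data and holds for all others.

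\section{Introduction and Problem Setting}

This paper concerns the number of local maxima of $f(x)=\sum_{i=1}^n c_i\phi(x_i)$ on a hyperplane, where $\phi$ is a neuron transfer function such as $\tanh$. The question comes from the stability theory of recurrent neural networks, the simplest of which is
\[
x^{k+1}=W\phi(x^k).
\]
Here $W$ is a weight matrix and $\phi$ acts on each coordinate.

Barabanov and Prokhorov studied such networks first by the theory of absolute stability \cite{BP1}, and then by reduction of the dissipativity domain \cite{BP2}. The second method traps the trajectories in a shrinking sequence of polytopes. To pass from one polytope to the next, one maximizes linear functionals of $W\phi(x)$, and these have the form $f$. Since $f$ is not concave, one needs to know how many local maxima it can have.

\medskip
\noindent\underline{Problem Setting}: Let $n\geq2$, let $c_i\neq0$ for all $i$, and let $P=\{x\in\mathbb R^n:l^Tx=b\}$ with $l\neq0$. Decide when $f$ can have two points of local maximum on $P$.
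\medskip

Barabanov and Singh \cite[Theorem 10.1]{BS} state that this never happens if $\phi$ satisfies five conditions; see also \cite{CDC,Singh}. Their proof locates the maxima through the spectrum of a projected Hessian. It then treats separately the positive (main) orthant, an orthant with one negative coordinate (a side orthant), the main orthant together with a side orthant, and two side orthants. The last case requires a long analysis, called the Three Point Problem. Points with a zero coordinate need a further perturbation argument. Our comparisons and numbering refer to the arXiv text of \cite{BS}, the only version of the proof we have examined. We know of no shorter proof in the literature.

Several ideas below come from \cite{BS}. These are the parametrization by the Lagrange multiplier, the necessary conditions of Lemma \ref{lem:loc} (Theorem 4.1 and Corollary 6.1 there), and the use of Assumption 3 on pairs of indices (Lemma 6.2 there). The device of applying Assumption 2 to some coordinates and Assumption 4 to the others appears in their Proposition 7.1. Everything we need is proved here.

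The new step is inequality \eqref{eq:key}. In \cite{BS}, different orthants are compared at turning points of auxiliary functions of the multiplier. We compare the two maxima themselves. This covers all pairs of orthants and all boundary points at once, and needs no eigenvalues, Three Point Problem or perturbation.

One point in the statement needs care. We call $x\in P$ a point of local maximum if $f(z)\leq f(x)$ for all nearby $z\in P$, and call it strict if equality holds only for $z=x$. For every odd $\phi$, the function $\phi(x_1)+\phi(x_2)$ vanishes on the line $x_1+x_2=0$. So the statement in \cite{BS} needs an exception if nonstrict maxima are counted. Under Assumptions 1--4 below, the exception turns out to be exactly
\begin{equation}\label{eq:S}
b=0,\qquad c \text{ is a multiple of } l,\qquad |l_k|=\sum_{j\neq k}|l_j|\ \text{ for some } k. \tag{S}
\end{equation}
For strict maxima there is no exception.

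Section 2 lists the assumptions, and Section 3 locates the maxima. Sections 4 and 5 compare two maxima in the same side orthant and in different orthants. Section 6 deals with \eqref{eq:S}. The main result is in Section 7, and examples follow it.

\section{Assumptions about the Transfer Function}

\noindent\textit{Assumption 1}: The function $\phi\in C^2(\mathbb R)$ is odd and bounded, and for $x\neq0$ we have $\phi'(x)>0$ and $x\phi''(x)<0$.

\smallskip
Thus $\phi'$ is even and decreases strictly to $0$ on $[0,\infty)$. Let $\psi:(0,\phi'(0)]\to[0,\infty)$ be its inverse there. The function $\psi$ is continuous, and $\psi'(s)=1/\phi''(\psi(s))<0$ for $0<s<\phi'(0)$. Since $\phi''(0)=0$,
\begin{equation}\label{eq:blow}
\psi'(s)\to-\infty\quad\text{as } s\uparrow\phi'(0).
\end{equation}

\noindent\underline{Notation}: For $p,q>0$ put $h(t,p,q)=\psi'(tp)/\psi'(tq)$ and $h_t=\partial h/\partial t$. In the assumptions below, $t$ takes all values for which the arguments of $\psi$ and $\psi'$ lie in $(0,\phi'(0))$.

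\medskip
\noindent\textit{Assumption 2}: The function $\sigma(s)=s(\ln|\psi'(s)|)'$ is defined and strictly increasing on $(0,\phi'(0))$.

\smallskip
Logarithmic differentiation gives
\begin{equation}\label{eq:ht}
h_t(t,p,q)=h(t,p,q)\,\frac{\sigma(tp)-\sigma(tq)}{t}.
\end{equation}
So the assumption says, as in \cite{BS}, that $h_t(t,p,q)$ has the sign of $p-q$.

\medskip
\noindent\textit{Assumption 3}: If $p_1<q<p_2$, then $h_t(t,p_1,q)/h_t(t,p_2,q)$ is strictly monotone in $t$.

\medskip
\noindent\textit{Assumption 4}: If $p>q$, then $\psi(tp)/\psi(tq)$ has negative derivative in $t$.

\medskip
These are the first four assumptions of \cite{BS}, except that the third is stated there in the slightly stronger form that the derivative is sign definite. The fifth assumption is not needed.

\section{Possible Locations of Points of Local Maxima}

Since $\phi$ is odd, we may change the signs of $x_i$, $c_i$ and $l_i$ together. Hence we may take all $c_i>0$. A point of local maximum $x$ has a Lagrange multiplier $\alpha$, with $c_i\phi'(x_i)=\alpha l_i$ for all $i$. So if such a point exists, all $l_i$ are nonzero and have the same sign. Replacing $(l,b)$ by $(-l,-b)$ if necessary, we take all $l_i>0$. These changes do not affect \eqref{eq:S}.

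Put
\[
q_i=\frac{l_i}{c_i},\qquad T=\frac{\phi'(0)}{\max_i q_i},\qquad u_i(t)=l_i\psi(tq_i),\qquad w_i(t)=-u_i'(t).
\]
Each $u_i$ is continuous and strictly decreasing on $(0,T]$, and both $u_i$ and $w_i$ are positive on $(0,T)$. The Lagrange condition becomes
\begin{equation}\label{eq:lag}
0<\alpha\leq T,\qquad l_i|x_i|=u_i(\alpha)\quad\text{for all } i.
\end{equation}
Whenever an index $k$ has been fixed, we write
\[
r_j=\frac{w_j}{w_k},\qquad R=\sum_{j\neq k}r_j\qquad\text{on }(0,T).
\]
The function $r_j$ is a positive constant multiple of $h(t,q_j,q_k)$. By Assumption 2,
\begin{equation}\label{eq:sign}
r_j' \text{ has the sign of } q_j-q_k.
\end{equation}
If $q_j=q_k$, then $r_j$ is the constant $l_j/l_k$.

\begin{lem}\label{lem:loc}
Let $x$ be a point of local maximum with multiplier $\alpha$, and let $x_k<0$. Then $x_j>0$ for all $j\neq k$, $\alpha<T$, and $R(\alpha)\leq1$.
\end{lem}

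\begin{proof}
Put $d_i=c_i\phi''(x_i)/l_i^2$, so that $d_k>0$. If $\sum_i z_i=0$, the vector $(z_i/l_i)_{i=1}^n$ is parallel to $P$. The second derivative of $f$ along it gives
\[
\sum_i d_iz_i^2\leq0.
\]
Take $z_j=1$, $z_k=-1$ and all other entries zero. Then $d_j\leq-d_k<0$, so $x_j>0$. As no coordinate of $x$ vanishes, $\alpha<T$. The formula for $\psi'$ now gives $|d_i|=1/w_i(\alpha)$. Finally take $z_j=r_j(\alpha)$ for $j\neq k$ and $z_k=-R(\alpha)$. This gives $\bigl(R(\alpha)^2-R(\alpha)\bigr)/w_k(\alpha)\leq0$.
\end{proof}

The next lemma puts a pair of maxima in a convenient order.

\begin{lem}\label{lem:pair}
Two distinct points of local maximum can be named $x$ and $y$, with multipliers $\alpha$ and $\beta$ respectively, so that for some $k$
\begin{equation}\label{eq:pair}
\beta\leq\alpha,\qquad y_k<\min(x_k,0),\qquad x_j\geq0\ \text{ whenever } q_j<q_k.
\end{equation}
\end{lem}

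\begin{proof}
Name the points so that $\beta\leq\alpha$. Then $|x_i|\leq|y_i|$ for all $i$, by \eqref{eq:lag}. Since $l^Tx=l^Ty$ and $x\neq y$, some $k$ has $y_k<x_k$, and this forces $y_k<0$.

Suppose that $x_j<0$ for some $j$ with $q_j<q_k$. Lemma \ref{lem:loc}, applied to each point, gives $w_j(\beta)\leq w_k(\beta)$ and $w_k(\alpha)\leq w_j(\alpha)$. Thus $r_j(\beta)\leq1\leq r_j(\alpha)$, and \eqref{eq:sign} forces $\alpha=\beta$. In this case interchange the two points and use $j$ in place of $k$. Each point has only one negative coordinate, so \eqref{eq:pair} now holds.
\end{proof}

In the next two sections, $x,y,\alpha,\beta,k$ are as in Lemma \ref{lem:pair}. By Lemma \ref{lem:loc} we have $y_j>0$ for $j\neq k$, $\beta<T$ and $R(\beta)\leq1$. We will show that, whatever the sign of $x_k$,
\begin{equation}\label{eq:deg}
q_1=\dots=q_n\qquad\text{and}\qquad R(\beta)=1.
\end{equation}

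\section{Points of Local Maxima in One Side Orthant}

Here we treat the case $x_k<0$. We first need one property of $R$.

\begin{lem}\label{lem:qc}
If the $q_i$ are not all equal, then $R(t)<\max\bigl(R(t_1),R(t_2)\bigr)$ whenever $0<t_1<t<t_2<T$.
\end{lem}

\begin{proof}
By \eqref{eq:sign}, $R'=A-B$, where
\[
A=\sum_{q_j>q_k}r_j',\qquad B=\sum_{q_i<q_k}|r_i'|,
\]
and every term is positive. If one sum is empty, then $R$ is strictly monotone and we are done.

Otherwise let $q_i<q_k<q_j$, and put $\tau=\phi'(0)/q_j\geq T$. The quotient $|r_i'|/r_j'$ is a positive constant multiple of
\[
\rho(t)=\frac{|h_t(t,q_i,q_k)|}{h_t(t,q_j,q_k)}.
\]
This function is positive on $(0,\tau)$, and strictly monotone there by Assumption 3. Let $t\uparrow\tau$. The numerator stays bounded by \eqref{eq:ht}, because $tq_i$ and $tq_k$ stay in a compact subset of $(0,\phi'(0))$. The denominator is unbounded, because $h(t,q_j,q_k)\to\infty$ by \eqref{eq:blow}. So $\rho$ takes arbitrarily small values near $\tau$, and must be decreasing.

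Summing over $i$, we see that each $B/r_j'$ is strictly decreasing. Hence $A/B=\sum_{q_j>q_k}r_j'/B$ is strictly increasing. Therefore, for some $t_0\in[0,T]$, we have $R'<0$ on $(0,t_0)$ and $R'>0$ on $(t_0,T)$. The claim follows.
\end{proof}

\begin{prop}\label{prop:same}
If $x_k<0$, then \eqref{eq:deg} holds.
\end{prop}

\begin{proof}
Since $y_k<x_k<0$, we have $\beta<\alpha$. By Lemma \ref{lem:loc}, the other coordinates of $x$ are positive, $\alpha<T$ and $R(\alpha)\leq1$. So \eqref{eq:lag} gives
\[
0=l^T(y-x)=\int_\beta^\alpha\Bigl(\sum_{j\neq k}w_j-w_k\Bigr)dt=\int_\beta^\alpha(R-1)\,w_k\,dt.
\]
If the $q_i$ were not all equal, Lemma \ref{lem:qc} would make the integrand negative on $(\beta,\alpha)$. Hence they are equal. Then $R$ is constant, and the constant must be $1$.
\end{proof}

\section{Points of Local Maxima in Different Orthants}

It remains to treat $x_k\geq0$. The point $x$ may now lie in the main orthant, on its boundary, or in another side orthant. The argument is the same for all three.

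\begin{prop}\label{prop:diff}
If $x_k\geq0$, then \eqref{eq:deg} holds.
\end{prop}

\begin{proof}
Put $D=l_k(x_k-y_k)=u_k(\alpha)+u_k(\beta)>0$. We claim that for every $j\neq k$
\begin{equation}\label{eq:key}
l_j(y_j-x_j)\leq r_j(\beta)\,D,\qquad\text{with strict inequality if } q_j\neq q_k.
\end{equation}

\noindent\underline{Case 1}: $q_j\geq q_k$. On $(0,T)$ we have
\[
\Bigl(\frac{u_j}{u_k}\Bigr)'=\frac{w_k}{u_k}\Bigl(\frac{u_j}{u_k}-r_j\Bigr).
\]
This derivative is zero if $q_j=q_k$, and negative if $q_j>q_k$ by Assumption 4. Hence
\[
\frac{u_j(t)}{u_k(t)}\leq\frac{u_j(\beta)}{u_k(\beta)}\leq r_j(\beta)\qquad(\beta\leq t<T),
\]
and the second inequality is strict if $q_j>q_k$. By continuity, $u_j\leq r_j(\beta)u_k$ on all of $[\beta,T]$. Therefore
\[
l_j(y_j-x_j)\leq u_j(\beta)+u_j(\alpha)\leq r_j(\beta)\,D,
\]
and the last step is strict if $q_j>q_k$.

\smallskip
\noindent\underline{Case 2}: $q_j<q_k$. Here $x_j\geq0$ by \eqref{eq:pair}, and $r_j$ is strictly decreasing by \eqref{eq:sign}. Therefore
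\[
l_j(y_j-x_j)=u_j(\beta)-u_j(\alpha)=\int_\beta^\alpha r_jw_k\,dt
\leq r_j(\beta)\bigl(u_k(\beta)-u_k(\alpha)\bigr)\leq r_j(\beta)\,D.
\]
The first inequality is strict if $\alpha>\beta$, and the second is strict if $\alpha=\beta$. (If $\alpha=T$, the integral is read as an improper one, which converges because $u_j$ is continuous at $T$.) This proves \eqref{eq:key}.

\smallskip
Summing \eqref{eq:key} over $j\neq k$ and using $l^Tx=l^Ty$, we obtain
\[
D=\sum_{j\neq k}l_j(y_j-x_j)\leq R(\beta)\,D\leq D.
\]
So $R(\beta)=1$, and equality holds in \eqref{eq:key} for every $j\neq k$. This gives \eqref{eq:deg}.
\end{proof}

\section{Special Case}

Before stating the theorem, we describe what happens under \eqref{eq:S}.

\begin{prop}\label{prop:special}
If Assumption 1 and \eqref{eq:S} hold, then $f$ has infinitely many points of local maximum on $P$, and none of them is strict.
\end{prop}

\begin{proof}
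After the sign changes of Section 3 and a positive rescaling of $f$, we have $c_i=l_i>0$ for all $i$. The weights $\theta_j=l_j/l_k$, $j\neq k$, sum to $1$, and on $P$
\[
f(x)=l_k\Bigl[\sum_{j\neq k}\theta_j\phi(x_j)-\phi\Bigl(\sum_{j\neq k}\theta_jx_j\Bigr)\Bigr].
\]
Since $\phi$ is concave on $(0,\infty)$, we have $f\leq0$ on the relatively open part of $P$ where $x_j>0$ for all $j\neq k$. Let $v$ have entry $-1$ in position $k$ and entries $1$ elsewhere. For each $s>0$, the point $sv$ lies in that part and $f(sv)=0$. So it is a point of local maximum.

Conversely, let $x$ be any point of local maximum. All $q_i$ are equal, so all $|x_i|$ are equal by \eqref{eq:lag}. Thus $x$ is a multiple of some $\varepsilon\in\{-1,1\}^n$ with $l^T\varepsilon=0$; if $x=0$, take $\varepsilon=v$. The line $\mathbb R\varepsilon$ lies in $P$, and $f(s\varepsilon)=\phi(s)\,l^T\varepsilon=0$ for all $s$. Hence $x$ is not strict.
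\end{proof}

\section{Main Result}

\begin{theorem}\label{thm:main}
Let $\phi$ satisfy Assumptions 1--4. Let $f(x)=\sum_{i=1}^nc_i\phi(x_i)$ with $n\geq2$ and all $c_i\neq0$, and let $P=\{x:l^Tx=b\}$ be any hyperplane. Then $f$ has at most one point of local maximum on $P$ if and only if \eqref{eq:S} fails. In every case, $f$ has at most one point of strict local maximum on $P$.
\end{theorem}

\begin{proof}
Suppose there are two points of local maximum. Normalize as in Section 3, and name the points as in Lemma \ref{lem:pair}. Propositions \ref{prop:same} and \ref{prop:diff} give \eqref{eq:deg}. Since the $q_i$ are equal, $c$ is a multiple of $l$ and all $|y_i|$ are equal. The equation $R(\beta)=1$ reads $l_k=\sum_{j\neq k}l_j$. Consequently
\[
b=l^Ty=|y_k|\Bigl(\sum_{j\neq k}l_j-l_k\Bigr)=0,
\]
and \eqref{eq:S} holds. The converse and the last assertion now follow from Proposition \ref{prop:special}.
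\end{proof}

\section{Examples}

We check the assumptions for $\tanh$ and $\arctan$, the two examples of \cite{BS}. Assumption 1 is clear, and $\phi'(0)=1$. We have $\psi(s)=\arctanh\sqrt{1-s}$ for $\tanh$, and $\psi(s)=\sqrt{1/s-1}$ for $\arctan$. In both cases
\[
\psi'(s)=-\frac{1}{2s^a\sqrt{1-s}},\qquad \sigma(s)=-a+\frac{s}{2(1-s)},
\]
with $a=1$ and $a=3/2$ respectively. This gives Assumption 2. By \eqref{eq:ht},
\[
h_t(t,p,q)=\Bigl(\frac qp\Bigr)^{a}\frac{p-q}{2(1-tq)^{1/2}(1-tp)^{3/2}}.
\]
So the quotient in Assumption 3 is a nonzero constant times $\bigl((1-tp_2)/(1-tp_1)\bigr)^{3/2}$, which is strictly monotone.

Finally, the logarithmic derivative of $\psi(tp)/\psi(tq)$ is $(\eta(tp)-\eta(tq))/t$, where $\eta(s)=s\psi'(s)/\psi(s)$. In the two examples, $\eta(s)$ equals
\[
-\frac{1}{2\sqrt{1-s}\,\arctanh\sqrt{1-s}}\qquad\text{and}\qquad-\frac{1}{2(1-s)}.
\]
Both functions are strictly decreasing, so Assumption 4 holds.

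\section{Conclusion}

Under Assumptions 1--4, the uniqueness theorem of Barabanov and Singh follows from the second derivative test and two comparisons. Lemma \ref{lem:qc} handles two maxima with the same negative coordinate, and it is the only place where Assumption 3 is used. Inequality \eqref{eq:key} handles every other pair. The equality cases of the two comparisons give the single exceptional family \eqref{eq:S}, in which no local maximum is strict.

\end{document}
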